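# The Triangle Inequality Matters: What $C$ User Vectors Are Worth in Collaborative Metric Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Collaborative Metric Learning (CML) rests on the premise that user–item dissimilarities obey the triangle inequality. Diversity-Promoting CML (DPCML) gives each user $C$ vectors and scores an item by its distance to the nearest one. This paper asks what the extra vectors are worth when the premise is true. We show that if $C$ vectors per user represent a metric with distortion $D$, then one vector represents it with distortion $(O(D\sqrt{\log 2C}))^C$. The bound does not depend on the dimension or on the number of users and items. We also construct metrics on which one vector needs distortion $(\Omega(D))^C$, with a constant independent of $C$. Hence each vector is worth one factor of $D$, up to $O(\sqrt{\log 2C})$. Finally, the worst-case gain remains at least exponential in $C$ for every fixed $D>1$.

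## 1 Introduction

Many recommender systems place users and items in a common space and recommend the items closest to a user. Hsieh et al. [2] introduced *Collaborative Metric Learning* (CML) on the grounds that distances, unlike inner products, satisfy the triangle inequality. Bao et al. [1] observed that one point may serve a user with several interests poorly. Their *Diversity-Promoting CML* (DPCML) keeps one vector per item, assigns $C$ vectors to each user, and takes the smallest of the $C$ distances.

The extra vectors could help for two reasons. First, a minimum of distances can violate the triangle inequality, so DPCML can fit data that contradict the premise of CML. Second, data that satisfy the premise can still be far from Euclidean: an $n$-point metric may need distortion of order $\log n$ [3, 4]. The first effect is unbounded already for $C=2$ (Sec. 2.2). To isolate the second, we ask:

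> *If the data obey the triangle inequality, can $C$ vectors per user be replaced by one, at a cost independent of the size of the system?*

**Contributions.** We prove that they can. A $C$-vector model of distortion $D$ yields a single-vector model of distortion $(O(D\sqrt{\log 2C}))^C$. The closest earlier results concern unions of Euclidean sets [5, 6], where one partition of the points is fixed in advance. In DPCML every user partitions the catalogue in their own way, so those results do not apply. We instead divide the *distance scales* around each point into $C$ ranges.

For a union of $C$ isometrically Euclidean sets, an exponential bound [5] was recently improved to a polynomial one [6]. This raises a second question:

> *Is the exponential dependence on $C$ real?*

For DPCML it is. We prove the lower bound $(D/3240)^C$. A second construction gives exponential growth even when the $C$-vector model is accurate to within $1+\varepsilon$. To our knowledge, neither question has been studied before. Appendix A discusses related work and the origin of our tools.

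## 2 Methodology

### 2.1 Preliminary

Let $\mathcal U$ and $\mathcal I$ be disjoint, nonempty, finite sets of users and items. A *$C$-vector model* consists of vectors $\boldsymbol g_u^1,\dots,\boldsymbol g_u^C$ for each user and $\boldsymbol g_v$ for each item, in a Euclidean space of any dimension. Its score is

$$s(u,v)=\min_{c\in[C]}\|\boldsymbol g_u^c-\boldsymbol g_v\|^2 .$$

CML is the case $C=1$.

**Definition 1 (Distortion).** Let $\rho$ be a metric on $\mathcal U\cup\mathcal I$. A model has *distortion $D$* for $\rho$ if

$$\rho(u,v)\le\sqrt{s(u,v)}\le D\rho(u,v)\qquad\text{for all }u\in\mathcal U,\ v\in\mathcal I. \tag{1}$$

We write $D_C(\rho)$ for the infimum of the distortions of $C$-vector models.

Only user–item pairs are constrained. Throughout, $K$ denotes an absolute constant whose value may change between occurrences.

### 2.2 Motivating Example

Take two users and two items. The first user has dissimilarities $(1,1)$ and the second has $(1,T)$, where $T>3$. Two vectors fit these numbers exactly on a line: put the items at $0$ and $T+1$, the first user at $\{1,T\}$, and the second at $1$. One vector needs distortion at least $T/3$, because a path of length $3$ joins the pair with dissimilarity $T$.

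This gain comes entirely from a violated triangle inequality. The following quantity measures the gain that remains without such violations.

**Definition 2 (Price of a Single Vector).** $\Delta(C,D)$ is the supremum of $D_1(\rho)$ over all systems $(\mathcal U,\mathcal I,\rho)$ that have a $C$-vector model of distortion $D$.

**Remark 1.** The supremum ranges over systems of every size, so even the finiteness of $\Delta(2,1)$ needs proof.

### 2.3 Activation Radii

Fix a model satisfying (1). Say that $\boldsymbol g_u^c$ *serves* $v$ if it attains the minimum in $s(u,v)$. A vector that serves no item can be replaced by a copy of one that does. We may therefore define the *activation radius*

$$h_c(u)=\min\{\rho(u,v):\boldsymbol g_u^c\text{ serves }v\}$$

and order each user's vectors so that $h_1(u)\le\dots\le h_C(u)$. Nearby users can have very different activation radii, so we regularize them:

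$$r_j(x)=\min_{u\in\mathcal U}\big(\rho(x,u)+h_j(u)\big),\qquad x\in\mathcal U\cup\mathcal I. \tag{2}$$

The functions $0<r_1\le\dots\le r_C$ are 1-Lipschitz.

Between the scales $r_j(x)$ and $r_{j+1}(x)$, the first $j$ vectors of a nearby user describe the position of $x$ in a Lipschitz way, as an unordered set. Our upper bound glues these $C$ descriptions together, from coarse to fine. Our lower bounds show that a multiplicative loss can occur again and again in this process.

## 3 Distortion Analysis

All proofs are in Appendix B.

**Theorem 1 (Collapsing DPCML to CML).** For all $C\ge1$ and $D\ge1$,
$$\Delta(C,D)\le\big(KD\sqrt{\log 2C}\big)^C .$$

**Theorem 2 (Every Vector Is Worth a Factor of $D$).** For all $C\ge1$ and $D\ge1$,
$$\Delta(C,D)\ge(D/3240)^C .$$

Thus every metric satisfies $D_C(\rho)\ge D_1(\rho)^{1/C}/(K\sqrt{\log 2C})$. On metric data, $C$ vectors can at best take roughly a $C$-th root of the distortion, and on some data they do.

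Theorem 2 is vacuous for small $D$. The next result covers that range.

**Theorem 3 (Exponential Gain near Isometry).** For all $C\ge1$ and $0<\varepsilon\le1$,
$$\Delta(C,1+\varepsilon)\ge(1+\varepsilon^2/K)^{\lfloor (C-1)/2\rfloor}.$$

Theorem 1 also applies to a trained model with no reference metric. Suppose its scores are positive, and give each edge $uv$ of the complete user–item graph length $\sqrt{s(u,v)}$. Define the *triangle defect* $\tau$ as the largest ratio of an edge length to the shortest-path distance between its ends.

**Corollary 1.** The least distortion with which a single-vector model reproduces the numbers $\sqrt{s(u,v)}$ lies between $\tau$ and $\tau\,(K\tau\sqrt{\log 2C})^C$.

For fixed $C$, a family of DPCML models therefore stays within bounded distortion of CML if and only if its triangle defect is bounded.

## 4 Conclusion & Future Remarks

We determined $\Delta(C,D)^{1/C}$ up to a factor $O(\sqrt{\log 2C})$, and showed that $\Delta(C,D)$ grows at least exponentially in $C$ for every $D>1$. We do not know whether the logarithmic factor can be removed, or whether the growth is exponential at $D=1$.

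These are worst-case statements about distances. They make no claim about training or about ranking accuracy on benchmarks. The hard instances are necessarily large, since $D_1(\rho)=O(\log|\mathcal U\cup\mathcal I|)$ by [3].

## Appendix A. Prior Arts

### A.1 Multi-Vector Recommendation and Retrieval

Guo et al. [8] use several user vectors to make sets of items jointly accessible. The separations in [9, 10, 11] bound the *dimension* that one vector needs in order to match multi-vector scores or rankings. Here the dimension is unrestricted, and the obstruction is geometric.

### A.2 Unions and One-to-Many Embeddings

Makarychev and Makarychev [5] embed the union of two sets of Euclidean distortions $D_A$ and $D_B$ with distortion $O(D_AD_B)$. Chakarov et al. [6] obtain $O(k^{1.128}\log k)$ for a union of $k$ isometrically Euclidean sets.

Up to a constant factor in $D$, a union is a special DPCML model: embed the parts far apart and give each user one vector per part. Theorem 1 removes the need for a common partition. Theorems 2 and 3 exploit its absence. In their constructions, each round doubles or triples the number of parts but adds only one or two vectors per user.

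The clan embeddings of Filtser and Le [7] also measure distance from a set of copies to a distinguished copy. Their targets are trees and low-treewidth graphs, and their bounds depend on the number of points. We borrow the word "clan", although we impose no constraint between two non-distinguished copies.

### A.3 Tools

Applying Kirszbraun's theorem on a net of variable radius is the idea of [5]. Gaussian kernels are used to truncate distances in [15]. Support functions and the Steiner point are classical, and random support functions appear as max filters in [16]. Lemma 7 combines Enflo's inequality [14] with a variant of the replacement product [17]. Averaging an embedding over an invariant mean, as in Lemma 8, comes from [18].

## Appendix B. Distortion Bounds and Their Proofs

For a finite metric $d$, let $c_2(d)$ be the least $A$ such that some Euclidean embedding $g$ satisfies $d(x,y)\le\|g(x)-g(y)\|\le A\,d(x,y)$. For finite sets $P,Q$, we write $\operatorname{dist}(P,Q)$ for their minimum distance and $d_H(P,Q)$ for their Hausdorff distance. Symbols $e_\alpha$ denote orthonormal vectors. A pseudometric is *Hilbertian* if it is induced by a map into a Hilbert space.

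### B.1 Preliminary Lemmas

**Lemma 1 (Classical Facts).**

(a) [12] A Lipschitz map from a subset of a Euclidean space to a Euclidean space extends to the whole space with the same constant.

(b) [13] For $\beta>0$, every Hilbert space has a map $\psi$ into a Hilbert space with $\langle\psi(a),\psi(b)\rangle=e^{-\beta\|a-b\|^2}$. A pseudometric $d$ is Hilbertian if and only if $\sum_{i,j}c_ic_jd(x_i,x_j)^2\le0$ for all finite families with $\sum_ic_i=0$.

(c) [14] Commuting unitary involutions satisfy $\|S_1\cdots S_nF-F\|^2\le\sum_i\|S_iF-F\|^2$. (Check this on each joint eigenspace.)

(d) The bounded functions on an abelian group admit a translation-invariant mean.

**Lemma 2 (Encoding Finite Sets).** Let $\xi$ be a standard Gaussian vector in $\mathbb R^m$. For a nonempty $P\subset\mathbb R^m$ with at most $C$ points, put
$$\Psi(P)=\max_{p\in P}\langle\xi,p\rangle\in L^2,\qquad \operatorname{st}(P)=\mathbb E[\Psi(P)\xi].$$
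Then $\operatorname{st}(\{p\})=p$. With $\ell=K\sqrt{\log 2C}\ge1$, any two such sets satisfy
$$\max\Big\{\frac{\operatorname{dist}(P,Q)}{3C^2},\ \|\operatorname{st}(P)-\operatorname{st}(Q)\|\Big\}\le\|\Psi(P)-\Psi(Q)\|\le\ell\,d_H(P,Q).$$

*Proof.* Pair each point of either set with a nearest point of the other. Then $|\Psi(P)-\Psi(Q)|$ is at most the maximum of $|\langle\xi,p-q\rangle|$ over these at most $2C$ pairs. The Gaussian maximal inequality gives the upper bound.

Also $|\Psi(P)-\Psi(Q)|\ge\min_{p\in P,q\in Q}|\langle\xi,p-q\rangle|$. By a union bound, this minimum is at least $\operatorname{dist}(P,Q)/(2C^2)$ with probability at least $1/2$. The estimate for $\operatorname{st}$ is Bessel's inequality. ∎

**Lemma 3 (Truncation at a Variable Scale).** For every Hilbert space $\mathcal H$ there is a Hilbert-valued map $\Theta$ on $\mathcal H\times(0,\infty)$ with $\|\Theta(a,s)\|\le2s$ and
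$$\tfrac16\min\{s,\|a-b\|\}\le\|\Theta(a,s)-\Theta(b,t)\|\le2|s-t|+2\|a-b\|.$$

*Proof.* For $k\in\mathbb Z$, take $\psi_k$ from Lemma 1(b) with $\beta=1/(2\cdot4^k)$. Let $\lambda_k(s)$ be the distance from $s$ to $\mathbb R\setminus(2^{k-1},2^{k+1})$, and set $\Theta(a,s)=\bigoplus_k\lambda_k(s)\psi_k(a)$.

At most two of the $\lambda_k(s)$ are nonzero, and $\lambda_k(s)\le\min\{s,2^k\}$. The $k$-th block of $\Theta(a,s)-\Theta(b,t)$ has squared norm
$$(\lambda_k(s)-\lambda_k(t))^2+\lambda_k(s)\lambda_k(t)\|\psi_k(a)-\psi_k(b)\|^2 .$$
Since $\|\psi_k(a)-\psi_k(b)\|\le2^{-k}\|a-b\|$, both upper bounds follow.

For the lower bound, choose $k$ with $\frac342^k\le s\le\frac322^k$, so that $\lambda_k(s)\ge s/3\ge2^k/4$. The distance from $\lambda_k(s)\psi_k(a)$ to the line spanned by $\psi_k(b)$ is
$$\lambda_k(s)\sqrt{1-e^{-\|a-b\|^2/4^k}}\ge\frac{\lambda_k(s)}{\sqrt2}\min\{1,2^{-k}\|a-b\|\}\ge\tfrac16\min\{s,\|a-b\|\}.\qquad∎$$

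**Definition 3 (Clan Model).** A *$(C,D)$-clan model* of a metric space $(X,\rho)$ consists of vectors $\chi(x)$ and sets $P(x)\ni\chi(x)$ of size at most $C$, such that
$$\rho(x,y)\le\operatorname{dist}(P(x),\chi(y))\le D\rho(x,y)\qquad\text{for all }x,y\in X.$$

**Lemma 4.** If a finite space $(X,\rho)$ has a $(C,D)$-clan model, then $\Delta(C,D)\ge c_2(\rho)$.

*Proof.* For $t>0$, let $\mathcal U=X\times\{t\}$ and $\mathcal I=X\times\{0\}$, with the $\ell_2$-product metric of $X\times\mathbb R$. The sets $P(x)\times\{t\}$ and the vectors $(\chi(x),0)$ form a model of distortion $D$.

Fix $A>\Delta(C,D)$ and take a single-vector model of distortion $A$. The two copies of each $x$ are mapped within $At$ of each other. So the distances between item vectors lie between $\rho-At$ and $A(\rho+2t)$. Letting $t\to0$ gives $c_2(\rho)\le A$. ∎

### B.2 Key Lemmas

For a metric $d$ and a positive function $r$, define the metric $d_r(x,y)=d(x,y)+r(x)+r(y)$ for $x\ne y$. In the setting of Sec. 2.3, let $X=\mathcal U\cup\mathcal I$ and write $\rho_j$ for $\rho_{r_j}$. Let $u_j(x)$ attain the minimum in (2), and define
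$$P_j(x)=\Big\{2\big(\boldsymbol g^c_{u_j(x)},\ 5Dr_j(x)e_x\big):c\le j\Big\}.$$

**Lemma 5 (Structure between Activation Radii).** For all $x\ne y$, we have $\operatorname{dist}(P_j(x),P_j(y))\ge\rho_j(x,y)$. If $j=C$, or if $\rho_j(x,y)\le r_{j+1}(x)/4$, then also
$$d_H(P_j(x),P_j(y))\le14D\rho_j(x,y).$$

*Proof.* Put $u=u_j(x)$, $u'=u_j(y)$, $t=\rho_j(x,y)$ and $b=r_j(x)+r_j(y)\le t$. Fix $c\le j$, and let $v$ be an item served by $\boldsymbol g_u^c$ with $\rho(u,v)=h_c(u)$. Then
$$\rho(x,v)\le r_j(x),\qquad\|\boldsymbol g_u^c-\boldsymbol g_v\|\le Db,\qquad t-2b\le\rho(u',v)\le t .$$

By (1), every vector of $u'$ is at distance at least $t-2b$ from $\boldsymbol g_v$, hence at least $t-3Db$ from $\boldsymbol g_u^c$. The second blocks, before doubling, are at distance between $3Db$ and $5Db$. The two block distances sum to at least $t$, which proves the first claim.

Let $\boldsymbol g_{u'}^{c'}$ serve $v$, so that $h_{c'}(u')\le t$. If $j<C$, the hypothesis gives $r_{j+1}(x),r_{j+1}(y)\ge3t$. Then
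$$h_{j+1}(u')\ge r_{j+1}(y)-\rho(y,u')\ge2t .$$
So $c'\le j$ in all cases. Moreover $\|\boldsymbol g_u^c-\boldsymbol g_{u'}^{c'}\|\le Db+Dt\le2Dt$. The same argument applies with $x$ and $y$ exchanged, and therefore $d_H\le2(2Dt+5Dt)$. ∎

**Lemma 6 (Gluing Two Ranges of Scales).** Let $(X,d)$ be finite, let $r>0$ be 1-Lipschitz, and let $L\ge1$. Suppose that nonempty Euclidean sets $P(x)$ of size at most $C$ satisfy

- $\operatorname{dist}(P(x),P(y))\ge d(x,y)$ for all $x,y$;
- $d_H(P(x),P(y))\le L\,d(x,y)$ whenever $d(x,y)\le r(x)/4$.

Then $c_2(d)\le K\ell L\,(c_2(d_r)+C^2)$.

*Proof.* **Step 1: a net.** Let $g$ be an embedding of $d_r$ attaining $A=c_2(d_r)$. Scan $X$ in order of increasing $r$. Select $x$ if its distance to every point already selected exceeds $r(x)/4$. Distinct selected points satisfy $d_r\le9d$. Every $x$ has a selected point $n$ with $d(x,n)\le r(x)/4$ and $r(n)\le r(x)$.

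**Step 2: smoothing $g$.** For each selected $n$, let $G$ take the constant value $g(n)$ on $P(n)$. This map is $9A$-Lipschitz. Extend it by Lemma 1(a), and put
$$\tilde g(x)=\operatorname{st}\big(G(P(x))\big),\qquad M=9A\ell L .$$
By Lemma 2, $\tilde g=g$ at selected points, and $\|\tilde g(x)-\tilde g(y)\|\le M\,d(x,y)$ whenever $d(x,y)\le r(x)/4$. Comparing $x$ with its selected point gives
$$\|\tilde g(x)-g(x)\|\le\tfrac14Mr(x)+\tfrac94Ar(x)\le\tfrac12Mr(x). \tag{3}$$

**Step 3: adding the fine scales.** Let $f(x)=3C^2\Psi(P(x))$, so that $\|f(x)-f(y)\|\ge d(x,y)$. Define
$$F(x)=\big(\tilde g(x),\ \Theta(f(x),2Mr(x))\big).$$
Take $x\ne y$ with $r(x)\ge r(y)$, and put $t=d(x,y)$.

For the lower bound, if $t\ge2Mr(x)$, then (3) gives $\|\tilde g(x)-\tilde g(y)\|\ge t/2$. Otherwise Lemma 3 separates the second blocks by at least $t/6$.

For the upper bound, if $t\le r(x)/4$, then
$$\|F(x)-F(y)\|\le Mt+4Mt+6C^2\ell Lt .$$
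Otherwise $r(x)<4t$. The first blocks then differ by at most $9At+Mr(x)\le5Mt$, and the second by at most $8Mr(x)\le32Mt$. ∎

We now turn to the lower bounds. Fix $\kappa\ge1$, and define a norm on square matrices by
$$\|a\|_\kappa=\max\{\langle a,b\rangle:\|b\|_{\rm op}\le1,\ \|b\|_F\le\kappa\}.$$
It is invariant under multiplication by orthogonal matrices. With $\|\cdot\|_*$ the nuclear norm,
$$\|a\|_F\le\|a\|_\kappa\le\min\{\kappa\|a\|_F,\|a\|_*\},\qquad \kappa\|a\|_F\le\|a\|_\kappa+2\kappa^2\ \text{ if }\|a\|_{\rm op}\le2. \tag{4}$$
The last inequality is trivial when $\|a\|_F\le2\kappa$. Otherwise take $b=\kappa a/\|a\|_F$.

**Definition 4 (Gadget).** A *$(C,\epsilon,N)$-gadget* is a finite metric space with a $(C,20\kappa)$-clan model and a random tuple of points $(x_1,\dots,x_N)$, such that:

- **(G1)** $\|\chi(x)-\chi(y)\|\le6\rho(x,y)+\epsilon$ for all $x,y$;
- **(G2)** $\|\chi(x_i)-\chi(x_j)\|=1$ always holds for $i\ne j$;
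- **(G3)** $\mathbb E\|f(x_i)-f(x_j)\|^2\le\epsilon^2$ for all $i,j$ and every 1-Lipschitz Hilbert-valued $f$.

**Lemma 7 (One More Vector).** Let $0<\epsilon\le1/2$. If $(C,\epsilon,N)$-gadgets exist for all $N$, then so do $(C+1,162\epsilon/\kappa,N)$-gadgets.

*Proof.* Tuples can be shortened, so let $N$ be a large power of two. Start from a $(C,\epsilon,2N)$-gadget $X$.

**Step 1: moving to the sphere.** Take $\psi$ with $\langle\psi(a),\psi(b)\rangle=2^{-\|a-b\|^2}$. It changes a distance $t$ into $\varphi(t)=(2-2^{1-t^2})^{1/2}$. The function $\varphi$ increases and $\varphi(t)/t$ decreases, so $\varphi$ is subadditive. Also $\varphi(1)=1$ and $\varphi(t)\le2t$.

Hence $(\varphi\circ\rho,\psi\circ\chi,\psi(P))$ is a gadget with $\epsilon$ doubled. We rename this gadget and its parameter. Now $\epsilon\le1$, each $\chi(x)$ is a unit vector in some $\mathbb R^m$, and our target is $81\epsilon/\kappa$.

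Let $R_x=I-2\chi(x)\chi(x)^\top$ and $\theta=1/24$. Since $\|R_x-R_y\|_*\le4\|\chi(x)-\chi(y)\|$, (G1) gives
$$\theta\|R_x-R_y\|_\kappa\le\rho(x,y)+\epsilon/6. \tag{5}$$
We will also use that orthogonal matrices with opposite determinants are at Frobenius distance at least $2$.

**Step 2: the new metric.** Let $Z\subset O(m)$ be a finite set, specified in Step 4. Put $X'=Z\times X$, and call each $\{z\}\times X$ a *sheet*. Each ordered pair $p=(z,x)$, $q=(z',y)$ defines an undirected edge.

- If $z=z'$, its length is $\rho(x,y)$.
- If $z\ne z'$, let $z^*$ be the member of $\{z,zR_x\}$ with the same determinant as $z'$. This *cross edge* has length $\max\{\epsilon,\ \rho(x,y),\ \theta\|z^*-z'\|_\kappa\}$.

Let $\rho'$ be the shortest-path metric. Then $\rho'=\rho$ within a sheet, and $\rho'(p,q)\ge\max\{\epsilon,\rho(x,y)\}$ across sheets.

Let $a(p)$ be the member of $\{z,zR_x\}$ with determinant $1$. On a cross edge, $a(p)-a(q)$ equals $z^*-z'$ or $z^*R_x-z'R_y$. Within a sheet, it equals $0$ or $z(R_x-R_y)$. By (5), every edge of length $l$ satisfies $\theta\|a(p)-a(q)\|_\kappa\le2l+\epsilon/6$.

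After merging consecutive edges within a sheet, a shortest path with $k\ge1$ cross edges has at most $3k$ edges. Its length is at least $k\epsilon$. Hence, for points in different sheets,
$$\theta\|a(p)-a(q)\|_\kappa\le3\rho'(p,q),\qquad\theta\|z^*-z'\|_\kappa\le5\rho'(p,q), \tag{6}$$
where the second bound uses (5) again.

**Step 3: the new model.** Define
$$\chi'(z,x)=(2\kappa\theta z,\ \chi(x),\ \epsilon e_z),$$
$$P'(z,x)=\{(2\kappa\theta z,\ b,\ \epsilon e_z):b\in P(x)\}\cup\{(2\kappa\theta zR_x,\ \chi(x),\ \epsilon e_z)\}.$$
Within a sheet, $\operatorname{dist}(P'(p),\chi'(q))=\operatorname{dist}(P(x),\chi(y))$, as required. Suppose now that $z\ne z'$.

Take any point of $P'(p)$, and write its first block as $2\kappa\theta\tilde z$. If $\tilde z\ne z^*$, then $\|\tilde z-z'\|_F\ge2=\|\tilde z-z^*\|_F$. So in all cases $\|z^*-z'\|_F\le2\|\tilde z-z'\|_F$. The three block distances from this point to $\chi'(q)$ are therefore at least $\theta\|z^*-z'\|_\kappa$, $\rho(x,y)$ and $\epsilon$. Thus its distance to $\chi'(q)$ is at least the length of the cross edge, and so at least $\rho'(p,q)$.

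Conversely, $(2\kappa\theta z^*,\chi(x),\epsilon e_z)$ belongs to $P'(p)$. By (4), (6) and (G1), it lies within $(10\kappa+7+2)\rho'(p,q)$ of $\chi'(q)$. We have obtained a $(C+1,20\kappa)$-clan model.

Moreover, $\|z-z'\|_\kappa\le\|a(p)-a(q)\|_\kappa+4$. With (4) and (6), this gives
$$\|\chi'(p)-\chi'(q)\|\le6\rho'(p,q)+5\kappa^2. \tag{7}$$
Inequality (7) also holds within a sheet, where the left side is at most $2$.

**Step 4: the new tuple.** Write $R_i=R_{x_i}$. By (G2), the vectors $\chi(x_i)$ have pairwise inner product $1/2$. So $S_k=R_{2k-1}R_{2k}R_{2k-1}$ is the reflection along $\chi(x_{2k})-\chi(x_{2k-1})$. These $N$ vectors are orthonormal, and hence the $S_k$ commute.

A Hadamard matrix provides sets $A_1,\dots,A_N\subset[N]$ with $|A_i\triangle A_j|=N/2$ for $i\neq j$. Put $\tau_i=\prod_{k\in A_i}S_k$, so that $\|\tau_i-\tau_j\|_F^2=2N$.

Fix a measurable rounding map $z\mapsto[z]$ on $O(m)$ with finite range and $\|z-[z]\|_\kappa\le\epsilon$. It preserves determinants. Let $Z$ consist of all possible values of $[z]$ and $[z]\tau_i$. For a Haar-distributed $z$ independent of the old tuple, set
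$$p_i=([z]\tau_i,\ x_1).$$
The vectors $\chi'(p_i)$ have common pairwise distance
$$\Lambda=(8\kappa^2\theta^2N+2\epsilon^2)^{1/2}\ge\kappa\sqrt N/9 .$$

**Step 5: contraction.** Let $f$ be 1-Lipschitz on $X'$. We work in the $L^2$ space of Hilbert-valued functions of $z$ and the old tuple. Put $F_i=f([z],x_i)$. The substitution $z\mapsto zR_i$ defines a unitary involution $T_i$ of this space.

Applying (G3) in each sheet gives $\|F_i-F_1\|\le\epsilon$. The points $([z],x_i)$ and $([zR_i],x_i)$ are joined by a cross edge of length $\epsilon$, so $\|T_iF_i-F_i\|\le\epsilon$. Together these give $\|T_iF_1-F_1\|\le3\epsilon$.

It follows that each substitution $z\mapsto zS_k$ moves $F_1$ by at most $9\epsilon$. These substitutions are commuting unitary involutions. Also $p_i$ is within $\epsilon$ of $([z\tau_i],x_1)$. By Lemma 1(c),
$$\big(\mathbb E\|f(p_i)-f(p_j)\|^2\big)^{1/2}\le9\epsilon\sqrt{N/2}+2\epsilon\le9\epsilon\sqrt N .$$

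Finally, divide the metric and all vectors by $\Lambda$. Then (G2) holds, and (G3) holds with parameter $81\epsilon/\kappa$. The additive term in (7) becomes at most $45\kappa/\sqrt N$, which gives (G1) for large $N$. ∎

The constant factors lost in Lemma 7 are too large when $D$ is close to $1$. The next construction avoids them.

**Definition 5 (Stage).** A *$(C,\lambda,S)$-stage* is a possibly infinite metric space $(X,\rho)$, with Hilbert-space vectors $\chi(x)$ and sets $P(x)\ni\chi(x)$ of size at most $C$, such that:

- **(S1)** $\lambda^{-1}\rho(x,y)\le\operatorname{dist}(P(x),\chi(y))\le\lambda\rho(x,y)$ for all $x,y$;
- **(S2)** for some finite $h>0$, all $x,y$ satisfy $\operatorname{diam}P(x)\le h$ and $\big|\rho(x,y)-\|\chi(x)-\chi(y)\|\big|\le h$;
- **(S3)** there is no constant $b$ and Hilbertian pseudometric $d$ on $X$ with $\rho-b\le d\le S\rho$.

For each fixed $b$, some finite subset of a stage already admits no such $d$. This follows from compactness of $\prod_{x,y}[0,S\rho(x,y)]$ and Lemma 1(b).

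**Lemma 8 (Two More Vectors).** There is an absolute constant $K_0$ with the following property. Let $0<\delta\le1/4$ and $\lambda=1+K_0\delta$. If a $(C,\lambda,S)$-stage exists, then so does a $(C+2,\lambda,(1+\delta^2)S)$-stage.

*Proof.* Put $\eta=\delta^2$ and $H=h/\delta$. We write $\approx$ for equality up to a factor $1+O(\delta)$, with an absolute constant that does not involve $K_0$. Choose a finite $X_0\subset X$ on which no Hilbertian $d$ satisfies
$$\rho-h-4SH\le d\le S\rho. \tag{8}$$
The vectors attached to $X_0$ lie in some $\mathbb R^m$.

**Step 1: a nearly Euclidean norm.** Let $E=\mathbb R^2\otimes\mathbb R^m$. Define isometries $J_1,J_2,J_3:\mathbb R^m\to E$ by tensoring with three unit vectors at angles of $120^\circ$. Then
$$\textstyle\sum_iJ_iJ_i^\top=\frac32I,\qquad\|(J_i-J_j)v\|=\sqrt3\|v\|\quad(i\ne j).$$
For a unit vector $a\in E$, let $i(a)$ maximize $\|J_i^\top a\|$. On $E\oplus\mathbb R^m$, put $|(w,n)|=(\|w\|^2+\delta^2\|n\|^2)^{1/2}$ and define the norm
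$$\omega(w,n)=\max\Big\{\frac{|(w,n)|}{\sqrt{(1+\eta)^2+\delta^2}},\ \sup_{\|a\|=1}\big|\langle a,\ w-\eta J_{i(a)}n\rangle\big|\Big\}.$$
Then
$$\omega\approx|\cdot|,\qquad\omega(w,0)=\|w\|,\qquad\omega((1+\eta)J_iv,\ v)=\|v\|. \tag{9}$$

The first relation holds because the supremum is at most $\|w\|+\eta\|n\|$, and the second is immediate. In the third, the first term of the maximum equals $\|v\|$. A term of the supremum with $i(a)=i$ is at most $\|v\|$. If $i(a)\ne i$, then $\|J_i^\top a\|^2\le3/4$, and the term is at most $((1+\eta)\sqrt3/2+\eta)\|v\|\le\|v\|$.

**Step 2: the new metric.** Let $X'=\{1,2,3\}\times E\times X_0$, with sheets $\{i\}\times\{z\}\times X_0$. The *position* of $p=(i,z,x)$ is
$$\pi(p)=\big(z+(1+\eta)J_i\chi(x),\ \chi(x)\big).$$
Within a sheet, use edges of length $\rho$. Across sheets, use edges of length $3h+\sigma(p,q)$, where
$$\sigma(p,q)=\sqrt{H^2+\omega(\pi(p)-\pi(q))^2}.$$
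Let $\rho'$ be the infimum of path lengths.

By (9) and (S2), the length of an edge within a sheet differs from its $\omega$-displacement by at most $h$. A path with $k\ge1$ cross edges may be assumed to have at most $k+1$ other edges. By Minkowski's inequality, its length is at least
$$\sigma(p,q)+3kh-(k+1)h\ge\sigma(p,q)+h .$$
Consequently $\rho'=\rho$ within a sheet, while across sheets
$$\sigma\le\rho'\le\sigma+3h,\qquad\rho'(p,q)\approx\sqrt{H^2+|\pi(p)-\pi(q)|^2}. \tag{10}$$

**Step 3: the new model.** Let $\gamma=1+\eta-\sqrt{1-\delta^2}\le2\delta^2$ and $T_i(w,n)=(w-\gamma J_in,\ \delta n)$. Then $\|T_i(w,n)\|\approx|(w,n)|$. The map
$$V_{i,z}(b)=\big(z+\sqrt{1-\delta^2}\,J_ib,\ \delta b\big)$$
is an isometric embedding of $\mathbb R^m$, and $T_i\pi(p)=V_{i,z}(\chi(x))$ for $p=(i,z,x)$. Write $o_p=He_{(i,z)}/\sqrt2$. For a number $B$ chosen below, define
$$\chi'(p)=(T_i\pi(p),\ o_p,\ Be_i),$$
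$$P'(p)=\{(V_{i,z}(b),\ o_p,\ Be_i):b\in P(x)\}\cup\{(T_j\pi(p),\ o_p,\ Be_j):j\ne i\}.$$

Let $q=(j,z',y)$. First consider the points of $P'(p)$ whose last block is $Be_j$. There is at least one. If $p$ and $q$ share a sheet, their least distance to $\chi'(q)$ is $\operatorname{dist}(P(x),\chi(y))$. Otherwise each of their distances to $\chi'(q)$ is within $h=\delta H$ of
$$\big(H^2+\|T_j(\pi(p)-\pi(q))\|^2\big)^{1/2},$$
and so is $\approx\rho'(p,q)$ by (10).

Now consider the remaining points. Since $X_0$ is finite, there is a constant $h_1>0$, independent of $B,p,q$, such that $\rho'(p,q)$ and all first-block distances from $P'(p)$ to $\chi'(q)$ are within $h_1$ of $\|z-z'\|$. Set $B=2h_1/\delta$. A remaining point is at some distance $t\ge B$ from $\chi'(q)$, and
$$\rho'(p,q)\le t+2h_1\le(1+\delta)t .$$
This proves (S1) once $K_0$ is a large enough absolute constant. The last two blocks are bounded, so the choice of $h_1$ also gives (S2), with a new constant.

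**Step 4: the gain.** Let $S'=(1+\eta)S$. Suppose that a Hilbertian $d$ on $X'$ satisfies $\rho'-b\le d\le S'\rho'$.

The group $E$ acts isometrically on $X'$ by translating $z$. Averaging $d^2$ with an invariant mean preserves both bounds. It also preserves the Hilbertian property, by Lemma 1(b). So we may assume that $d$ is invariant. For $w\in E$ and every positive integer $k$, (9) and (10) give
$$k\,d(p,p+w)\ge d(p,p+kw)\ge k\|w\|-b .$$
Hence $d(p,p+w)\ge\|w\|$. By (10), points with the same position are within $d$-distance $\beta=2S'H$ of each other.

Fix $x,y\in X_0$, and put
$$v=(1+\eta)(\chi(y)-\chi(x)),\qquad z_i=-(1+\eta)J_i\chi(x),\qquad p_i=(i,z_i,x),\qquad q_i=(i,z_i,y).$$
The three points $p_i$ have the same position. The point $q_j$ has the same position as $q_i+(J_j-J_i)v$. So $d(q_i,q_j)\ge\sqrt3\|v\|-\beta$ for $i\ne j$.

In a Hilbert space, $\sum_{i<j}d(q_i,q_j)^2\le3\sum_id(p_1,q_i)^2$. Since $d(p_1,p_i)\le\beta$, we conclude that
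$$\Big(\tfrac13\sum_id(p_i,q_i)^2\Big)^{1/2}\ge\|v\|-2\beta .$$
By invariance, $d(p_i,q_i)=d((i,0,x),(i,0,y))$. The left side is therefore a Hilbertian pseudometric in $(x,y)$, and it is at most $S'\rho(x,y)$. After division by $1+\eta$ it satisfies (8), a contradiction. This proves (S3). ∎

### B.3 Proof of the Main Results

#### B.3.1 Proof of Theorem 1

**Restatement.** $\Delta(C,D)\le(KD\sqrt{\log 2C})^C$.

*Proof.* **Step 1.** Put $A_j=c_2(\rho_j)$. By Lemmas 2 and 5, the map $x\mapsto3C^2\Psi(P_C(x))$ shows that $A_C\le42C^2\ell D$.

For $j<C$, apply Lemma 6 with $d=\rho_j$, $r=r_{j+1}$, $P=P_j$ and $L=14D$. Its hypotheses hold by Lemma 5. Since $r_j\le r_{j+1}$, we have $\rho_{j+1}\le d_r\le2\rho_{j+1}$. Hence
$$A_j+C^2\le K\ell D\,(A_{j+1}+C^2).$$
Iterating gives $A_1\le C^2(K\ell D)^C\le(4K\ell D)^C$.

**Step 2.** For a user $u$ and an item $v$, we have $r_1(u)\le h_1(u)\le\rho(u,v)$ and $r_1(v)\le2\rho(u,v)$. So $\rho\le\rho_1\le4\rho$ on user–item pairs, and $D_1(\rho)\le4A_1$. ∎

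#### B.3.2 Proof of Theorem 2

**Restatement.** $\Delta(C,D)\ge(D/3240)^C$.

*Proof.* We may assume that $\kappa=D/20\ge162$.

**Step 1.** Let $N$ be a large power of two, and let $X$ be the set of diagonal $N\times N$ sign matrices. Put
$$\rho(a,b)=\frac{\|a-b\|_\kappa}{\kappa\sqrt{2N}},\qquad\chi(a)=\frac a{\sqrt{2N}},\qquad P(a)=\{\chi(a)\}.$$
By (4), this is a $(1,\kappa)$-clan model, and it satisfies (G1) with $\epsilon=1/\kappa$ for large $N$.

Let $x_i=z\tau_i$, where $z$ is uniform on $X$ and the diagonals of the $\tau_i$ are the rows of a Hadamard matrix. Then (G2) holds. One sign change has length at most $2/(\kappa\sqrt{2N})$. So Lemma 1(c) bounds the expectation in (G3) by $\frac N2\cdot\frac{2}{\kappa^2N}=\kappa^{-2}$. Thus $(1,1/\kappa,N)$-gadgets exist for all $N$.

**Step 2.** Lemma 7 yields a $(C,\epsilon,2)$-gadget with $\epsilon=\kappa^{-1}(162/\kappa)^{C-1}$. By (G1) and (G2), its random pair satisfies $\rho(x_1,x_2)\ge(1-\epsilon)/6\ge1/7$. By (G3),
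$$c_2(\rho)\ge\frac1{7\epsilon}\ge(\kappa/162)^C .$$
Lemma 4 completes the proof. ∎

#### B.3.3 Proof of Theorem 3

**Restatement.** $\Delta(C,1+\varepsilon)\ge(1+\varepsilon^2/K)^{\lfloor(C-1)/2\rfloor}$.

*Proof.* Take $\delta=\varepsilon/(4+3K_0)$, so that $\delta\le1/4$ and $\lambda^2\le1+\varepsilon$. The real line is a $(1,\lambda,S)$-stage for every $0<S<1$. Apply Lemma 8 exactly $k=\lfloor(C-1)/2\rfloor$ times.

By (S3) with $b=0$, the resulting stage has a finite subset with $c_2\ge S(1+\delta^2)^k$. Multiplying its vectors by $\lambda$ gives a $(C,1+\varepsilon)$-clan model. Apply Lemma 4 and let $S\to1$. ∎

#### B.3.4 Proof of Corollary 1

*Proof.* Let $\rho$ be the shortest-path metric, so that $\rho\le\sqrt s\le\tau\rho$ on user–item pairs. Theorem 1 gives a single-vector model whose distances lie between $\rho$ and $(K\tau\sqrt{\log 2C})^C\rho$. Scaling this model by $\tau$ proves the upper bound.

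Conversely, suppose that $\sqrt{s(u,v)}\le\|\boldsymbol g_u-\boldsymbol g_v\|\le A\sqrt{s(u,v)}$ for all $u,v$. Summing along a shortest path gives $\sqrt{s(u,v)}\le A\rho(u,v)$. Hence $A\ge\tau$. ∎
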